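\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Singular Perturbation Approximations of Linear Quantum Systems:
A Short Proof from a Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vuglar and Petersen studied linear quantum systems whose Hamiltonian and
coupling matrices are singularly perturbed. They showed that, when the
drift matrix of the fast modes is non-singular, eliminating these modes
leaves a physically realizable system in series with a static Bogoliubov
component. This paper gives a short, self-contained proof, which consists
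of setting one term of a scalar balance equation to zero. The same
equation also yields their $(J,J)$-unitarity theorem for general singular
perturbations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Models used in quantum optics and coherent feedback control often contain
modes that are much faster than the dynamics of interest. A singular
perturbation approximation removes these modes by holding them at
equilibrium. One then needs to know whether the smaller model is still
\emph{physically realizable}, that is, whether it still describes harmonic
oscillators interacting with quantum fields \cite{JNP,ShP}.

Petersen \cite{Pet} addressed this question for passive systems. Vuglar
and Petersen \cite{VP} allowed creation operators as well as annihilation
operators in the dynamics, and proved two theorems. Both need the drift
matrix of the fast modes to be non-singular. The first
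\cite[Theorem~2]{VP} says that if the system is physically realizable for
every positive value of the perturbation parameter, then the approximation
has a $(J,J)$-unitary transfer function. The second \cite[Theorem~3]{VP},
our main subject, concerns a particular scaling of the Hamiltonian and
coupling matrices. It says that the approximation is then a physically
realizable system in series with a static Bogoliubov component in the
sense of Gough, James and Nurdin \cite{GJN}.

In \cite{VP}, the second theorem is proved by writing down the reduced
parameters, including a Hamiltonian matrix with nine terms, and checking
three matrix identities. Two are checked by expanding products of inverses
and cancelling terms, and the third is left as a similar calculation. The
passive case in \cite{Pet} also rests on direct verification. For more
general quantum systems, elimination of fast variables is expressed as a
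Schur complement in \cite{GNW,NG}, building on the limit theorem of
\cite{BvHS}. The limits in those papers have unitary scattering, whereas
the approximation considered here may squeeze its input.

The proof below needs none of these expansions. The three identities are
the coefficients of a single scalar balance equation. In that equation the
fast modes contribute a term proportional to their drift. The
approximation sets this drift to zero, and what remains is the balance
equation of the reduced system. No reduced parameter has to be guessed, and
the inverse of the fast drift matrix is never multiplied out. Evaluating
the same equation on a sinusoidal motion proves the first theorem, without
the asymptotic expansion from \cite{Pet} or the frequency domain theorem
from \cite{ShP} that are invoked in \cite{VP}.

The ingredients are known. The balance equation is the lossless case of
Willems' dissipation inequality \cite{Wil}, here with an indefinite storage
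function, and its coefficients are a form of the usual physical
realizability identities; see \cite{JNP}, \cite{ShP} and
\cite[Theorem~1]{Pet}. The idea that a power balance survives when a flow
is set to zero underlies the flow-constraint reduction of port-Hamiltonian
systems of Polyuga and van der Schaft \cite{PvdS}. Related preservation
results for classical balanced systems appear in \cite{LA,Gui}. The
contribution of this paper is the resulting proof of the theorems of
\cite{VP}. It relies on no result from the literature beyond elementary
linear algebra.

Section~\ref{sec:model} sets out the model and the balance equation.
Section~\ref{sec:result} proves the two theorems. Section~\ref{sec:ex}
works through an optical example, and Section~\ref{sec:conc} concludes.

\section{Quantum System Model}\label{sec:model}

We follow the notation of \cite{VP}. The symbol $\#$ denotes the entrywise
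complex conjugate or operator adjoint, and $\dagger$ denotes the conjugate
transpose. The Hermitian part of a square matrix is
$\He(R)=\frac12(R+R^\dagger)$. We write $J=\diag(I,-I)$, with two blocks of
equal size determined by the context. A matrix, possibly rectangular, is
\emph{doubled-up} if it has the form
\[
 \begin{bmatrix}R_1&R_2\\R_2^\#&R_1^\#\end{bmatrix}.
\]
For a column $a$ of operators, put
$\breve a=\left[\begin{smallmatrix}a\\a^\#\end{smallmatrix}\right]$.

A linear quantum system with modes $a$, input fields $u$ and equally many
output fields $y$ is given by the quantum stochastic differential equations
\begin{equation}\label{eq:model}
\begin{aligned}
 \dif\breve a&=F\breve a\dif t+G\dif\breve u,\\
 \dif\breve y&=H\breve a\dif t+K\dif\breve u,
\end{aligned}
\end{equation}
where $F,G,H,K$ are doubled-up. Its transfer function
$\Phi(s)=H(sI-F)^{-1}G+K$ is \emph{$(J,J)$-unitary} if
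$\Phi^\sim J\Phi=J$ as rational matrix functions, where
$\Phi^\sim(s)=\Phi(-s^*)^\dagger$.

\begin{definition}[see \cite{ShP,VP}]\label{def:PR}
The system \eqref{eq:model} is \emph{physically realizable} if
\begin{equation}\label{eq:PR}
\begin{aligned}
 F&=-\Theta\bigl(iM+\tfrac12N^\dagger JN\bigr), & H&=N,\\
 G&=-\Theta N^\dagger JK, & K&=\diag(S,S^\#)
\end{aligned}
\end{equation}
for some Hermitian doubled-up Hamiltonian matrix $M$, doubled-up coupling
matrix $N$, unitary scattering matrix $S$, and commutation matrix
$\Theta=TJT^\dagger$ with $T$ doubled-up and non-singular.%
\footnote{The further condition $\Theta\ge0$ printed in \cite{VP} is a
misprint, since $TJT^\dagger$ is indefinite.}
\end{definition}

\begin{definition}[see \cite{GJN}]\label{def:Bog}
A square doubled-up matrix $B$ is \emph{Bogoliubov} if $B^\dagger JB=J$,
or equivalently $B^{-1}=JB^\dagger J$. The map
$\dif\breve y=B\dif\breve u$ is then a \emph{static Bogoliubov component}.
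\end{definition}

In what follows, $x,v,w,z$ are ordinary complex vectors, not operators.
They play the roles of state, drift, input and output.

\begin{lemma}[Balance equation]\label{lem:balance}
Let $\Theta$ be Hermitian and non-singular, and let $F,G,H,K$ be complex
matrices with the same dimensions as in \eqref{eq:model}. The following
are equivalent.
\begin{itemize}
\item[(i)] For some Hermitian matrix $M$,
\begin{gather*}
 F=-\Theta\bigl(iM+\tfrac12H^\dagger JH\bigr),\\
 G=-\Theta H^\dagger JK,\qquad K^\dagger JK=J.
\end{gather*}
\item[(ii)] For all $x$ and $w$, the vectors $v=Fx+Gw$ and $z=Hx+Kw$
satisfy
\begin{equation}\label{eq:balance}
 2\Real(x^\dagger\Theta^{-1}v)+z^\dagger Jz-w^\dagger Jw=0.
\end{equation}
\end{itemize}
When they hold, $M=\He(i\Theta^{-1}F)$.
\end{lemma}

\begin{proof}
Put $P=\Theta^{-1}F+\frac12H^\dagger JH$ and
$Q=\Theta^{-1}G+H^\dagger JK$. The left side of \eqref{eq:balance} is the
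Hermitian form in $(x,w)$ with matrix
\[
 \begin{bmatrix}P+P^\dagger&Q\\Q^\dagger&K^\dagger JK-J\end{bmatrix}.
\]
So (ii) holds exactly when this matrix is zero. That is statement (i),
because $P+P^\dagger=0$ means $P=-iM$ with $M$ Hermitian. Finally,
$i\Theta^{-1}F=M-\frac i2H^\dagger JH$ has Hermitian part $M$.
\end{proof}

In particular, every physically realizable system satisfies
\eqref{eq:balance}.

\section{Main Result}\label{sec:result}

\subsection{General Singular Perturbations}

Divide the modes into slow modes $a_1$ and fast modes $a_2$. We list the
state in the order $(\breve a_1,\breve a_2)$. This permutation of
coordinates preserves the form of \eqref{eq:PR} and turns the commutation
matrix $J$ into $\diag(J,J)$. For $\varepsilon>0$, consider the system
\begin{equation}\label{eq:sp}
\begin{aligned}
 \dif\breve a_1&=(F_a\breve a_1+F_b\breve a_2)\dif t+G_a\dif\breve u,\\
 \varepsilon\dif\breve a_2
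   &=(F_c\breve a_1+F_d\breve a_2)\dif t+G_b\dif\breve u,\\
 \dif\breve y&=(H_a\breve a_1+H_b\breve a_2)\dif t+K\dif\breve u,
\end{aligned}
\end{equation}
whose nine coefficient matrices do not depend on $\varepsilon$. When $F_d$
is non-singular, the \emph{approximate system} is the system
\eqref{eq:model} with modes $a_1$ and matrices
\begin{equation}\label{eq:approx}
 \begin{bmatrix}F_0&G_0\\H_0&K_0\end{bmatrix}
 =\begin{bmatrix}F_a&G_a\\H_a&K\end{bmatrix}
 -\begin{bmatrix}F_b\\H_b\end{bmatrix}F_d^{-1}
  \begin{bmatrix}F_c&G_b\end{bmatrix}.
\end{equation}

It is useful to restate this definition in terms of vectors. Write
\begin{equation}\label{eq:vectors}
\begin{aligned}
 v_1&=F_ax_1+F_bx_2+G_aw,\\
 v_2&=F_cx_1+F_dx_2+G_bw,\\
 z&=H_ax_1+H_bx_2+Kw.
\end{aligned}
\end{equation}
For any $x_1$ and $w$, exactly one $x_2$ makes $v_2=0$, namely
$x_2=-F_d^{-1}(F_cx_1+G_bw)$. For this $x_2$,
\begin{equation}\label{eq:elim}
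 v_1=F_0x_1+G_0w,\qquad z=H_0x_1+K_0w.
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{VP}}]\label{thm:general}
Let $F_d$ be non-singular, and let \eqref{eq:sp} be physically realizable
for every $\varepsilon>0$. Then the transfer function
$\Phi_0(s)=H_0(sI-F_0)^{-1}G_0+K_0$ of the approximate system is
$(J,J)$-unitary.
\end{theorem}

\begin{remark}\label{rem:tilde}
The commutation matrix $\Theta_\varepsilon$ may depend on $\varepsilon$ in
any way. We use $(J,J)$-unitarity as it is defined in
\cite[Theorem~1]{VP}. The formula in \cite[Theorem~2]{VP} has
$\Phi_0(s)^\dagger$ in place of $\Phi_0^\sim(s)$. The two agree on the
imaginary axis. Elsewhere $\Phi_0^\sim$ must be meant, as the end of
Section~\ref{sec:ex} shows.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $w$, and a real $\omega$ such that $i\omega$ is not an eigenvalue of
$F_0$. Consider the square linear system
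\[
 v_1=i\omega x_1,\qquad v_2=i\omega\varepsilon x_2
\]
in the unknown $x=(x_1,x_2)$. At $\varepsilon=0$, \eqref{eq:elim} shows
that it has a unique solution, for which $z=\Phi_0(i\omega)w$. Hence it has
a unique solution for all small $\varepsilon$, and this solution is
continuous in $\varepsilon$.

For $\varepsilon>0$, the drift of \eqref{eq:sp} at this solution is
$v=(v_1,v_2/\varepsilon)=i\omega x$. Since
$x^\dagger\Theta_\varepsilon^{-1}x$ is real, \eqref{eq:balance} reduces to
$z^\dagger Jz=w^\dagger Jw$. Let $\varepsilon\to0$. As $w$ was arbitrary,
$\Phi_0(i\omega)^\dagger J\Phi_0(i\omega)=J$. Thus the rational function
$\Phi_0^\sim J\Phi_0-J$ vanishes at infinitely many points, and so it is
zero.
\end{proof}

\subsection{A Special Class of Singular Perturbations}

The special class of \cite{VP} is obtained from \eqref{eq:PR} by taking
$\Theta=\diag(J,J)$, a fixed unitary $S$, and the Hamiltonian and coupling
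matrices
\begin{equation}\label{eq:scaling}
\begin{aligned}
 M_\varepsilon&=\begin{bmatrix}
   M_a&\varepsilon^{-1/2}M_b\\
   \varepsilon^{-1/2}M_c&\varepsilon^{-1}M_d
 \end{bmatrix}=M_\varepsilon^\dagger,\\
 N_\varepsilon&=\begin{bmatrix}N_a&\varepsilon^{-1/2}N_b\end{bmatrix}.
\end{aligned}
\end{equation}
Here $M_a,\dots,M_d,N_a,N_b$ are fixed doubled-up matrices. Such a system
is physically realizable for every $\varepsilon>0$ by construction. Let
$M$ and $N$ denote the matrices \eqref{eq:scaling} at $\varepsilon=1$.
Taking $\varepsilon^{-1/2}a_2$ as the new fast variable puts the system in
the form \eqref{eq:sp}, with $K=\diag(S,S^\#)$ and
\begin{equation}\label{eq:blocks}
\begin{gathered}
 \begin{bmatrix}F_a&F_b\\F_c&F_d\end{bmatrix}
   =-\Theta\bigl(iM+\tfrac12N^\dagger JN\bigr),\\
 \begin{bmatrix}G_a\\G_b\end{bmatrix}=-\Theta N^\dagger JK,\qquad
 \begin{bmatrix}H_a&H_b\end{bmatrix}=N.
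\end{gathered}
\end{equation}

\begin{theorem}[{\cite[Theorem~3]{VP}}]\label{thm:main}
Consider the system \eqref{eq:sp}, \eqref{eq:blocks} arising from
\eqref{eq:scaling}, with $F_d$ non-singular so that the approximate system
\eqref{eq:approx} is defined. Then $K_0$ is Bogoliubov, and the
approximate system is the static Bogoliubov component $K_0$ followed in
series by a physically realizable system. The latter has commutation
matrix $J$, scattering matrix $I$, coupling matrix $H_0$ and Hamiltonian
matrix $M_0=\He(iJF_0)$.
\end{theorem}

\begin{proof}
By \eqref{eq:blocks} and Lemma~\ref{lem:balance}, the vectors
\eqref{eq:vectors} satisfy
\[
 2\Real(x_1^\dagger Jv_1)+2\Real(x_2^\dagger Jv_2)
 +z^\dagger Jz-w^\dagger Jw=0
\]
for all $x_1,x_2,w$. Given $x_1$ and $w$, choose $x_2$ so that $v_2=0$.
The second term disappears. By \eqref{eq:elim}, what remains is the balance
equation for $(F_0,G_0,H_0,K_0)$ with commutation matrix $J$.
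Lemma~\ref{lem:balance}, read in the other direction, gives
\begin{equation}\label{eq:reduced}
\begin{gathered}
 F_0=-J\bigl(iM_0+\tfrac12H_0^\dagger JH_0\bigr),\\
 G_0=-JH_0^\dagger JK_0,\qquad K_0^\dagger JK_0=J.
\end{gathered}
\end{equation}
The approximate system is therefore the series connection
\begin{align*}
 \dif\breve r&=K_0\dif\breve u,\\
 \dif\breve a_1&=-J\bigl(iM_0+\tfrac12H_0^\dagger JH_0\bigr)\breve a_1\dif t
    -JH_0^\dagger J\dif\breve r,\\
 \dif\breve y&=H_0\breve a_1\dif t+\dif\breve r,
\end{align*}
whose last two lines have the form \eqref{eq:PR} with the stated
parameters.

It remains to see that $K_0$, $H_0$ and $M_0$ are doubled-up. The
doubled-up matrices are the fixed points of $R\mapsto\Sigma R^\#\Sigma$,
where $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.
Since $\Sigma=\Sigma^\dagger=\Sigma^{-1}$, they are closed under real
linear combinations, products, adjoints and inverses. They include $iJ$,
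and hence $JN_j^\dagger J=-(iJ)N_j^\dagger(iJ)$ for $j=a,b$. So the blocks
on the left of \eqref{eq:blocks} are doubled-up. By \eqref{eq:approx}, so
are $F_0$, $H_0$, $K_0$ and $M_0=\He(iJF_0)$.
\end{proof}

\begin{remark}
The parameters agree with those of \cite{VP}, where $H_0$, $K_0$ and $M_0$
are called $\tilde N$, $\tilde K$ and $\tilde M$. Indeed, with
$D=iM_d+\frac12N_b^\dagger JN_b$, equations \eqref{eq:approx} and
\eqref{eq:blocks} give
\begin{multline*}
 M_0=M_a+\He\Bigl[i\bigl(iM_b+\tfrac12N_a^\dagger JN_b\bigr)D^{-1}\\
 \times\bigl(iM_c+\tfrac12N_b^\dagger JN_a\bigr)\Bigr].
\end{multline*}
The nine terms in \cite{VP} come from $M_a$, the four products in the
bracket, and their adjoints. Non-singularity of $F_d=-JD$ is also assumed
there, through the use of $D^{-1}$.
\end{remark}

\begin{remark}
The only property of $K$ used in the proof is that it is Bogoliubov. The
argument can therefore be applied again to \eqref{eq:reduced}, to eliminate
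a further group of modes whose drift block is non-singular.
\end{remark}

\section{Illustrative Example}\label{sec:ex}

We revisit the cavity coupled to a fast squeezer from
\cite[Section~IV]{VP}. The matrices below are recomputed from $M$ and $N$,
and some constants differ from those printed there. Let $\alpha^2$ and
$\beta^2$ be the coupling rates of the cavity, with $\alpha,\beta>0$. Let
the squeezer have coupling rate $\gamma/\varepsilon>0$ and squeezing
parameter $\chi/\varepsilon$, where $2|\chi|\ne\gamma$. In
\eqref{eq:scaling}, take $S=1$ and
\begin{gather*}
 M_a=0,\qquad M_b=M_c^\dagger=\tfrac i2(\beta-\alpha)\sqrt\gamma\,J,\\
 M_d=\begin{bmatrix}0&i\chi\\-i\chi^*&0\end{bmatrix},\quad
 N_a=(\alpha+\beta)I,\quad N_b=\sqrt\gamma\,I.
\end{gather*}
Then \eqref{eq:blocks} gives $H_j=-G_j=N_j$ for $j=a,b$, and
\begin{align*}
 F_a&=-\tfrac12(\alpha+\beta)^2I, & F_b&=-\alpha\sqrt\gamma\,I,\\
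 F_c&=-\beta\sqrt\gamma\,I, &
 F_d&=\begin{bmatrix}-\gamma/2&\chi\\\chi^*&-\gamma/2\end{bmatrix}.
\end{align*}
From \eqref{eq:approx},
\begin{gather*}
 K_0=I+\gamma F_d^{-1}=-\begin{bmatrix}p&q\\q^*&p\end{bmatrix},\\
 p=\frac{\gamma^2+4|\chi|^2}{\gamma^2-4|\chi|^2},\qquad
 q=\frac{4\gamma\chi}{\gamma^2-4|\chi|^2},\\
 F_0=-\tfrac12(\alpha^2+\beta^2)I-\alpha\beta K_0,\\
 G_0=-\beta I-\alpha K_0,\qquad H_0=\alpha I+\beta K_0.
\end{gather*}
By Theorem~\ref{thm:main}, this is the static squeezer $K_0$ followed by
one oscillator with coupling matrix $H_0$ and Hamiltonian matrix
\[
 M_0=\He(iJF_0)=\alpha\beta\begin{bmatrix}0&iq\\-iq^*&0\end{bmatrix}.
\]

As a check, $p^2-|q|^2=1$, so $K_0$ is Bogoliubov and
$JH_0^\dagger J=\alpha I+\beta K_0^{-1}$. Hence $-JH_0^\dagger JK_0=G_0$
and
\[
 F_0+\tfrac12JH_0^\dagger JH_0
 =\tfrac12\alpha\beta(K_0^{-1}-K_0)=-iJM_0,
\]
in agreement with \eqref{eq:reduced}.

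If $\chi\ne0$, then $K_0$ is not diagonal, so the approximate system is not
itself physically realizable and the static component is needed. If
$\chi=0$ and $\delta=\frac12(\alpha-\beta)^2>0$, then
$\Phi_0(s)=\frac{\delta-s}{\delta+s}I$. This function is $(J,J)$-unitary
and vanishes at $s=\delta$, which explains the reading adopted in
Remark~\ref{rem:tilde}.

\section{Conclusion}\label{sec:conc}

When the fast drift matrix is non-singular, both theorems of Vuglar and
Petersen follow from the balance equation \eqref{eq:balance}. For a general
physically realizable family, a sinusoidal motion cancels the state term,
and $(J,J)$-unitarity of the approximation follows by continuity. For the
special class, setting the fast drift to zero cancels the fast part of the
state term. The coefficients of the remaining equation then display the
approximation as a static Bogoliubov component followed by a physically
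realizable system.

\end{document}
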